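\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\setX}{\mathbb X}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hmin}{h_{\min}}
\newcommand{\hmax}{h_{\max}}

\begin{document}

\title{A Polynomial-Time Approximation Scheme for Non-monotone Variational Inequality Problems with Gaussian Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns non-monotone variational inequality problems with mapping $F(x)=\nabla f(x)+\sigma Gx/\sqrt d$, where $f$ is convex and $G$ is a $d\times d$ matrix of independent standard Gaussian entries. The feasible set is any closed convex subset of the ball of radius $R\sqrt d$. This set and $f$ are otherwise arbitrary, but may not depend on $G$. For every fixed $\sigma$, $R$ and $\varepsilon$, we give a randomized method that, from $G$ and a proximal oracle, finds a point of residual at most $\varepsilon\sqrt d$ in time polynomial in $d$, with probability tending to one as $d\to\infty$. The degree of the polynomial depends on $\sigma$, $R$ and $\varepsilon$. There is no upper limit on $\sigma$, and no Minty solution, error bound or regular homotopy path is assumed. The method is a continuation scheme that deforms the proximal mapping and keeps the matrix fixed. When the Jacobian becomes nearly singular, it takes random steps in the near-null space. A convex program, which discretizes Lagrangian mean curvature flow, chooses the deformation so that these steps approximately preserve the equation being solved.
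\end{abstract}

\section{Introduction}\label{sec:intro}

Given a nonempty closed convex set $\setX\subset\RR^d$ and a continuous mapping $F$, the variational inequality problem is
\[
\mbox{(VIP)}\qquad\mbox{find $x^*\in\setX$ with}\quad\langle F(x^*),x-x^*\rangle\ge0\quad\mbox{for all }x\in\setX .
\]
We measure the accuracy of $x\in\setX$ by the gap function of Fukushima~\cite{F92} and by the residual,
\[
g_\lambda(x):=\max_{y\in\setX}\Big[\langle F(x),x-y\rangle-\frac1{2\lambda}\|x-y\|^2\Big],\qquad
\res(x):=\dist\big(0,F(x)+\mathcal N_{\setX}(x)\big).
\]
Here $\lambda>0$ and $\mathcal N_\setX$ is the normal cone. Both quantities vanish exactly at the solutions of (VIP).

Zhao, Zhu and Zhang~\cite{ZZZ25} asked which non-monotone problems can be solved when no Minty solution exists. Under error bound conditions, they show that the proximal gradient method on $g_\lambda$ converges linearly once the gap is small enough. To make the gap small for an affine $F$, they follow the homotopy $tx+(1-t)F(x)$, assuming that the nonzero critical values of the gap function stay uniformly away from zero along the way. Their experiments on random data suggest that continuation does well on typical instances. Can one \emph{prove} that the gap of a typical instance can be made small, with no assumption on a path and no limit on how far $F$ is from monotone? We show that one can, in the following model.

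\begin{assumption}\label{assump}
The set $\setX$ lies in the ball of radius $R\sqrt d$ about the origin, where $R\ge1$, and
\[
F(x)=\nabla f(x)+\frac{\sigma}{\sqrt d}\,Gx .
\]
The function $f$ is convex and differentiable on a neighborhood of $\setX$, and $G\in\RR^{d\times d}$ has independent $N(0,1)$ entries. Neither $\setX$ nor $f$ depends on $G$. The algorithm is given $G$, $\sigma$ and $R$, and an oracle for the proximal mappings $z\mapsto\arg\min_{x\in\setX}[\alpha f(x)+\frac12\|x-z\|^2]$, $\alpha>0$.
\end{assumption}

If $\nabla f(x)=\mu x+q$ with $\mu\ge0$, then $F$ is affine and the oracle is a projection onto $\setX$. We count real arithmetic operations, Gaussian samples and oracle calls, and charge a polynomial cost for an eigendecomposition.

\begin{theorem}\label{thm:main}
Fix $\sigma>0$, $R\ge1$ and $\varepsilon>0$. There is a randomized algorithm with running time polynomial in $d$ that, under Assumption~\ref{assump}, returns $x\in\setX$ satisfying
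\[
\res(x)\le\varepsilon\sqrt d,\qquad
g_\lambda(x)\le\frac{\lambda\varepsilon^2d}{2}\quad\mbox{for all }\lambda>0,\qquad
\max_{y\in\setX}\langle F(x),x-y\rangle\le2R\varepsilon d
\]
with probability tending to one as $d\to\infty$, uniformly over $\setX$ and $f$. The probability is over $G$ and the algorithm's samples. The degree of the polynomial depends on $\sigma$, $R$ and $\varepsilon$.
\end{theorem}

The scaling is that of the cube $[-1,1]^d$, for which $R=1$. There the coordinates of $\sigma Gx/\sqrt d$ are of order $\sigma$, and $\varepsilon$ is a root-mean-square error per coordinate.

\subsection{Gaussian coupling and the Minty condition}

A Minty solution is a point $x^*\in\setX$ with $\langle F(x),x-x^*\rangle\ge0$ for all $x\in\setX$. Theorem~\ref{thm:main} covers problems that have none.

\begin{example}\label{ex:minty}
{\rm Let $\setX=[-1,1]^d$ and $F(x)=Mx+q$ with $M=\mu I+\sigma G/\sqrt d$. Suppose that $\mu\ge0$, $\|q\|_\infty\le\beta$ and $\mu+\beta<3\sigma/4$. If $x^*$ is a Minty solution, adding the inequalities at $x$ and $-x$ gives $\langle Mx,x\rangle\ge\langle q,x^*\rangle\ge-\beta d$ for all $x\in\setX$.

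Now choose $x_1,x_2,\ldots\in\{-1,1\}$ in turn, giving $x_i$ the sign opposite to that of $\sum_{j<i}(M_{ij}+M_{ji})x_j$. These sums are independent, with laws $N(0,2\sigma^2(i-1)/d)$. By the law of large numbers,
\[
\langle Mx,x\rangle/d\ \longrightarrow\ \mu-\frac{4\sigma}{3\sqrt\pi}<\mu-\frac{3\sigma}4<-\beta
\]
in probability. Hence, with probability tending to one, there is no Minty solution.}
\end{example}

\subsection{Existing results on non-monotone and random problems}

\paragraph{Worst-case results.} Most global guarantees for non-monotone problems rest on a Minty or weak Minty solution~\cite{DDJ21,HZ23,AFSZ25}. Anagnostides, Panageas and Yan~\cite{APY26} solve all affine problems on the Euclidean ball in polynomial time, and prove PPAD-completeness at inverse polynomial accuracy on the other $\ell_p$ balls. The accuracy in Theorem~\ref{thm:main} is also believed to be out of reach in the worst case. Under the PCP and exponential time conjectures for PPAD, a gap of a small constant times $d$ requires time $2^{\tilde\Omega(d)}$ for affine problems on the cube with matrices of bounded norm~\cite[Lemma 2.2]{G26}.

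\paragraph{Random equilibrium problems.} Gaussian coupling is the standard model for random neural networks and ecosystems. The physics literature predicts a critical strength above which the natural dynamics is chaotic and equilibria are exponentially numerous~\cite{SCS88,WT13,B17}. Rigorous descriptions of the equilibrium, such as~\cite{AHMN24}, use a norm condition that makes $F$ strongly monotone. Random bimatrix games can be solved by searching for small supports~\cite{BVV07}, an approach tied to the simplex. We know of no earlier polynomial-time guarantee that holds for general $\setX$ and all $\sigma$.

\paragraph{Incremental algorithms.} The closest work in method comes from spin glasses. Subag~\cite{S21} builds a near-optimal point from small steps along extreme eigenvectors of a Hessian. Montanari~\cite{M19} steers such steps by a martingale derived from a parabolic equation. Jekel, Sandhu and Shi~\cite{JSS25} draw the steps from a covariance defined by a resolvent. Montanari and Subag apply Hessian descent to Gaussian polynomial equations on the sphere~\cite{MS23}, and determine the limits of Lipschitz algorithms there~\cite{MS26}. We borrow the idea of random spectral steps guided by a martingale. Those works use the rotational symmetry of the sphere or the product structure of the cube, and neither is available for a general $\setX$.

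\paragraph{Other tools.} Smoczyk and Wang~\cite{SW02} showed that Lagrangian mean curvature flow preserves convex potentials, and Soner and Touzi~\cite{ST03} represent curvature flows by controlled martingales. Our smoothing step is a discrete relative of these results. The starting point is analyzed by Gaussian conditioning, as in~\cite{Bo14}, and the resolvent computation is of the type found in~\cite{HLN07}. We prove the versions that we need.

\subsection{Main contributions and outline of the paper}

{\rm(i)} {\bf Approximate Solvability at Every Coupling Strength.} Under Assumption~\ref{assump} and at any fixed accuracy, no value of $\sigma$ makes the problem hard on average (Theorem~\ref{thm:main}).

{\rm(ii)} {\bf Adaptive Smoothing of Proximal Mappings.} We construct a Gaussian smoothing whose covariance matches the near-null space of the Jacobian. It is defined by a strongly convex program, preserves convexity of the potential, and satisfies an energy inequality with dimension-free constants.

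{\rm(iii)} {\bf Continuation through Singular Jacobians.} We give a continuation method that makes progress along near-null directions, which are the directions that obstruct ordinary path following.

Section~\ref{sec:tools} develops the smoothing and the near-null steps for a fixed-point problem. Section~\ref{sec:gap} reduces (VIP) to that problem. Section~\ref{sec:homotopy} presents the method and proves Theorem~\ref{thm:main}. Section~\ref{sec:examples} gives examples and limitations. Auxiliary results are proved in the appendices.

\section{Convex Potentials, Adaptive Smoothing, and Near-Null Directions}\label{sec:tools}

Fix $\kappa\ge1$ and $R\ge1$. Let $\mathcal C$ be the class of convex functions $\psi$ on $\RR^d$ whose gradient is $1$-Lipschitz and satisfies $\|\nabla\psi\|\le R\sqrt d$. Let $W\in\RR^{d\times d}$ have independent $N(0,\kappa^2/d)$ entries. For a deterministic $\psi\in\mathcal C$ we study the problem
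\[
\mbox{(FP)}\qquad\mbox{find $z\in\RR^d$ with}\quad\|z-W\nabla\psi(z)\|\le\sqrt d .
\]
Higher accuracy in (VIP) will correspond to larger $\kappa$.

The plan is as follows. We smooth $\nabla\psi$ in stages, $\varphi_K=\nabla\psi,\varphi_{K-1},\ldots,\varphi_0$, until fixed-point iteration works for $\varphi_0$. Then we undo the smoothing. Suppose that $z\approx W\varphi_k(z)$, and that $\varphi_k(z)$ is the mean of $\varphi_{k+1}(z+v)$ over a small Gaussian vector $v$. Then $\varphi_{k+1}(z+v)\approx\varphi_k(z)+Dv$, where $D$ is the mean Jacobian. If $v$ is also a near-null vector of $I-WD$, then $z+v\approx W\varphi_{k+1}(z+v)$. Near-null vectors turn out to have covariance proportional to $(I+\theta D^2)^{-1}$ for a scalar $\theta$. So the smoothing must use this covariance, although $D$ itself depends on the smoothing.

\subsection{Notation and standard facts}

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\tau(A)=\tr(A)/d$. The symbols $\xi,\xi',\xi_k$ denote independent standard Gaussian vectors in $\RR^d$, independent of $W$. The letter $C$ denotes constants that depend only on $\kappa$ and $R$. Asymptotic statements refer to $d\to\infty$ along an arbitrary sequence of functions $\psi\in\mathcal C$, so they are uniform over $\mathcal C$. The notation $o_P$ refers to convergence in probability. We set
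\begin{gather*}
\hmax=(15\kappa)^{-2},\qquad K=\lfloor\kappa^2R^2/\hmax\rfloor+1,\qquad\hmin=(20\kappa K)^{-2},\\
\rho=1-\frac1{15\kappa R},\qquad s_0=(1+\kappa^2)^{-1/2},
\end{gather*}
and fix an integer $T$ with $2\kappa R\rho^T\le1/5$. Three standard facts are used throughout.

\begin{itemize}
\item[(F1)] An $L$-Lipschitz function $\chi$ of a standard Gaussian vector satisfies $\operatorname{Var}\chi\le\EE\|\nabla\chi\|^2$ and $\mathbb P(|\chi-\EE\chi|>t)\le2e^{-t^2/(2L^2)}$~\cite{BLM13}. A $d\times n$ standard Gaussian matrix has norm above $\sqrt d+\sqrt n+t$ with probability at most $e^{-t^2/2}$~\cite{DS01}. In particular, $\mathbb P(\|W\|>3\kappa)\le e^{-d/2}$.
\item[(F2)] Every square-integrable random vector $U$ satisfies $\|\EE[U\xi^\top]\|_F^2\le\EE\|U\|^2$. This is Bessel's inequality.
\item[(F3)] Let $A,B$ be symmetric, with spectra in an interval on which the difference quotients of a real function $a$ lie in $[\ell,L]$. Expanding in the two eigenbases gives
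\[
\|a(A)-a(B)\|_F\le\max\{|\ell|,|L|\}\|A-B\|_F,\qquad\langle a(A)-a(B),A-B\rangle\ge\ell\|A-B\|_F^2 .
\]
\end{itemize}

\subsection{The smoothing step}

Let $\psi\in\mathcal C$, $h\in[\hmin,\hmax]$ and $\theta\in[0,\kappa^2]$. Let $\mathcal S$ be the set of symmetric matrices with $s_0I\preceq S\preceq I$. For $S\in\mathcal S$ put $D(z,S)=\EE\nabla^2\psi(z+\sqrt hS\xi)$, so that $0\preceq D(z,S)\preceq I$. Gaussian integration by parts gives
\begin{equation}\label{eq:H}
H(z,S):=h^{-1/2}\,\EE\big[\nabla\psi(z+\sqrt hS\xi)\,\xi^\top\big]=D(z,S)\,S .
\end{equation}

\begin{definition}[Smoothing step]
Let $c(s)=\int_s^1\sqrt{1-t^2}\,dt$ and
\[
\Phi(z,S)=\frac{\sqrt\theta}{h}\,\EE\,\psi(z+\sqrt hS\xi)+\tr c(S).
\]
Define $\mathcal T_{h,\theta}\psi(z)=(h/\sqrt\theta)\min_{S\in\mathcal S}\Phi(z,S)$ if $\theta>0$, and $\mathcal T_{h,0}\psi(z)=\EE\,\psi(z+\sqrt h\xi)$.
\end{definition}

\begin{proposition}[Properties of the smoothing step]\label{prop:step}
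The following statements hold.
\begin{itemize}
\item[{\rm(i)}] $\Phi(z,\cdot)$ is $s_0$-strongly convex on $\mathcal S$. Its minimizer $S(z)$ and the matrix $D(z):=D(z,S(z))$ satisfy
\[
S(z)=\big(I+\theta D(z)^2\big)^{-1/2}.
\]
\item[{\rm(ii)}] Let $\tilde\varphi(z)=\EE\nabla\psi(z+\sqrt hS(z)\xi)$. If $(\psi,z,h,\theta)$ is replaced by $(\psi',z',h',\theta')$, then $S(z)$, $D(z)$ and $\tilde\varphi(z)$ change by at most $C\Delta$ in Frobenius or Euclidean norm, where
\[
\Delta=\|z-z'\|+\sup\|\nabla\psi-\nabla\psi'\|+\sqrt d\,\big(|\sqrt h-\sqrt{h'}|+|\sqrt\theta-\sqrt{\theta'}|\big).
\]
\item[{\rm(iii)}] $\mathcal T_{h,\theta}\psi$ belongs to $\mathcal C$ and has gradient $\tilde\varphi$. Moreover, $0\preceq\nabla^2\mathcal T_{h,\theta}\psi(z)\preceq D(z)$ for almost every $z$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:step}.

\begin{remark}
{\rm For small $h$ and smooth $\psi$, the step formally adds $\frac{h}{2\sqrt\theta}\tr\arctan(\sqrt\theta\,\nabla^2\psi)$ to $\psi$. This is the potential equation of Lagrangian mean curvature flow for the graph of $\sqrt\theta\,\nabla\psi$. It explains the choice of $c$, and is not used in the proofs.}
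\end{remark}

\subsection{The smoothing schedule}

A \emph{schedule} is a point $p=(w,u_0,\ldots,u_{K-1})$ of $\mathcal P=[0,\kappa R]\times[0,2]^K$. It determines
\[
\sqrt{h_k}=\sqrt{\hmin}+\big(\sqrt{\hmax}-\sqrt{\hmin}\big)\min\{u_k,1\},\qquad\sqrt{\theta_k}=\kappa\max\{u_k-1,0\}.
\]
Put $\psi_K=\psi$, $\psi_k=\mathcal T_{h_k,\theta_k}\psi_{k+1}$ and $\varphi_k=\nabla\psi_k$. Let $S_k(z)$ and $D_k(z)$ be the matrices of Proposition~\ref{prop:step} for the step from $\psi_{k+1}$ to $\psi_k$. The \emph{reference chain} starts at $Z_0=w\xi'$, $Y_0=\varphi_0(Z_0)$ and continues by
\[
V_k=\sqrt{h_k}\,S_k(Z_k)\xi_k,\qquad Z_{k+1}=Z_k+V_k,\qquad Y_{k+1}=Y_k+D_k(Z_k)V_k .
\]
None of these objects involves $W$. Define the \emph{gain}
\[
\gamma(D,\theta)=\kappa^2\,\tau\big(D^2(I+\theta D^2)^{-1}\big),\qquad\gamma_k=\EE\,\gamma(D_k(Z_k),\theta_k).
\]

\begin{proposition}[Existence of a critical schedule]\label{prop:schedule}
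For every $\psi\in\mathcal C$ there is a schedule $p^*$ such that:
\begin{itemize}
\item[{\rm(i)}] $\EE\|\varphi_K(Z_K)-Y_K\|^2\le\hmax\,d$;
\item[{\rm(ii)}] $\gamma_k=1$ whenever $u_k>0$;
\item[{\rm(iii)}] $w^2d=\rho^2\kappa^2\,\EE\|\varphi_0(Z_0)\|^2$, and if $w>0$ then $\kappa^2\,\EE\|\nabla\varphi_0(Z_0)\|_F^2\le d$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:schedule}. Statement (i) says that the linearization errors of all $K$ steps have a small sum. Statement (ii) will supply near-null directions, and statement (iii) will supply a starting point.

\subsection{Near-null directions of a Gaussian Jacobian}

Let $\eta=1/\log d$ with $d\ge3$. Let $\overline W$ be $W$ with its singular values clipped at $3\kappa$. For $0\preceq D\preceq I$ and $\theta\in[0,\kappa^2]$, set
\[
J=I-\overline WD,\qquad Q=(J^\top J+\eta^2I)^{-1},\qquad
\Lambda(W,D,\theta)=\bigg(\frac{\tau\big((I+\theta D^2)^{-1}\big)}{\tau(Q)}\bigg)^{1/2}Q^{1/2}.
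\]

\begin{proposition}[Law of a near-null step]\label{prop:null}
The following statements hold.
\begin{itemize}
\item[{\rm(i)}] $\|\Lambda\|\le C/\eta$. In Frobenius norms, $\Lambda$ and $J\Lambda$ are $C\eta^{-C}$-Lipschitz in $(W,D)$, and $\Lambda$ is $C\sqrt d$-Lipschitz in $\theta$.
\item[{\rm(ii)}] Let $D$ and $\theta$ be deterministic, with $\gamma(D,\theta)\to1$ as $d\to\infty$. Then $\EE\|J\Lambda\|_F^2=o(d)$. Moreover, $\Lambda\xi$ can be coupled with a vector $V$ of law $N(0,(I+\theta D^2)^{-1})$ so that $\EE\|\Lambda\xi-V\|^2=o(d)$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:null}. In (ii), the law of $\Lambda\xi$ is taken over both $W$ and $\xi$.

\section{The Gap Function for (VIP) and the Fixed-Point Residual}\label{sec:gap}

We now connect (FP) with (VIP). Under Assumption~\ref{assump}, put
\[
\mu=\min\Big\{\sigma,\frac{\varepsilon}{2R}\Big\},\qquad\kappa=\frac\sigma\mu,\qquad W=-\frac{\kappa}{\sqrt d}\,G,\qquad
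\psi(z)=\max_{x\in\setX}\Big[\langle z,x\rangle-\frac{f(x)}\mu-\frac{\|x\|^2}2\Big].
\]
The function $\psi$ is the conjugate of a $1$-strongly convex function with domain $\setX$. Hence $\psi\in\mathcal C$, and $\nabla\psi$ is the proximal mapping of Assumption~\ref{assump} with $\alpha=1/\mu$.

\begin{proposition}\label{prop:gap}
If $z$ solves {\rm(FP)} for these data, then $x=\nabla\psi(z)$ satisfies the three inequalities of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
The optimality condition for $x$ is $\mu(z-x)\in\nabla f(x)+\mathcal N_\setX(x)$. Therefore
\[
v:=\mu(z-Wx)-\mu x\in F(x)+\mathcal N_\setX(x),\qquad\|v\|\le\mu(1+R)\sqrt d\le\varepsilon\sqrt d .
\]
For $y\in\setX$, the definition of the normal cone gives $\langle F(x),x-y\rangle\le\|v\|\,\|x-y\|$. The right side is at most $2R\varepsilon d$, and it is also at most $\frac\lambda2\|v\|^2+\frac1{2\lambda}\|x-y\|^2$.
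\end{proof}

\section{Solving (VIP) with Gaussian Coupling by Continuation}\label{sec:homotopy}

\subsection{The method}

Algorithm~\ref{alg} describes one run for a given schedule. The full method performs this run for every schedule in a grid of $\mathcal P$ of mesh $d^{-(K+3)}$. It evaluates $\varphi_0$ and $D_k$ numerically, and returns the output with the smallest value of $\|z-W\nabla\psi(z)\|$.

\begin{algorithm}[h]
\caption{Continuation along Near-Null Directions}\label{alg}
{\bf Initialization:} $\zeta_0:=w\xi'$; $\ \zeta_{t+1}:=\rho W\varphi_0(\zeta_t)$ for $0\le t<T$; $\ z^0:=\zeta_T$.
\begin{algorithmic}[1]
\For{$k=0,\ldots,K-1$}
\State If $u_k=0$, set $z^{k+1}:=z^k+\sqrt{h_k}\,\xi_k$.
\State If $u_k>0$, set $z^{k+1}:=z^k+\sqrt{h_k}\,\Lambda\big(W,D_k(z^k),\theta_k\big)\,\xi_k$.
\EndFor
\State Return $z^K$.
\end{algorithmic}
\end{algorithm}

\subsection{The starting point and the cost of an evaluation}

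The iterates depend on $W$, so they do not have the law of the reference chain. We compare the two through test functions that do not depend on $W$.

\begin{definition}
A sequence of random vectors $a$ \emph{follows} a sequence of random vectors $A$ if $\chi(a)-\EE\chi(A)=o_P(\sqrt d)$ for every deterministic sequence of $1$-Lipschitz functions $\chi$.
\end{definition}

\begin{lemma}[Starting point]\label{lem:start}
For the schedule $p^*$, the vector $z^0$ follows $Z_0$, and $\|z^0-W\varphi_0(z^0)\|\le(2/5+o_P(1))\sqrt d$.
\end{lemma}

\begin{lemma}[Evaluation]\label{lem:eval}
For any schedule, any $z$ and $k$, and any $\delta\in(0,1)$, one can compute $\varphi_k(z)$ and $D_k(z)$ to within $\delta$, with probability at least $1-\delta$, using at most $(d/\delta)^C$ operations and evaluations of $\nabla\psi$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:start} and~\ref{app:eval}.

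\subsection{Global guarantee}

\begin{theorem}\label{thm:fp}
Fix $\kappa,R\ge1$. Given $W$ and an oracle for $\nabla\psi$, the full method runs in time polynomial in $d$. It solves {\rm(FP)} with probability tending to one as $d\to\infty$, uniformly over deterministic $\psi\in\mathcal C$.
\end{theorem}

\begin{proof}
In Steps 1--3 we analyze Algorithm~\ref{alg} with the schedule $p^*$ and exact evaluations. Put $v^k=z^{k+1}-z^k$, $y^0=\varphi_0(z^0)$ and $y^{k+1}=y^k+D_k(z^k)v^k$. The set of indices with $u_k>0$ may depend on $d$. It takes finitely many values, so we may treat it as fixed by passing to subsequences.

\medskip
\textit{\underline{Step 1:} One step of the algorithm is close to one step of the reference chain, uniformly over states of nearly unit gain.}

Fix $k$ and a deterministic $1$-Lipschitz function $\chi$ on $\RR^{2d}$. Write $D=D_k(z)$, $S=S_k(z)$ and $\Lambda=\Lambda(W,D,\theta_k)$, and define
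\begin{align*}
P\chi(z,y)&=\EE_\xi\,\chi\big(z+\sqrt{h_k}S\xi,\ y+\sqrt{h_k}DS\xi\big),\\
P_W\chi(z,y)&=\EE_\xi\,\chi\big(z+\sqrt{h_k}\Lambda\xi,\ y+\sqrt{h_k}D\Lambda\xi\big).
\end{align*}
We have $\EE\|A\xi\|\le\|A\|_F$ for every matrix $A$. So $P\chi$ is $C$-Lipschitz by Proposition~\ref{prop:step}(ii). Using Proposition~\ref{prop:null}(i) as well, $P_W\chi$ and $\|J\Lambda\|_F$ are $C\eta^{-C}$-Lipschitz in $(z,y)$ and in $W$.

Given a deterministic sequence $\delta_d\to0$, let
\[
\mathcal G=\big\{(z,y):\ \|(z,y)\|\le d,\ \ |\gamma(D_k(z),\theta_k)-1|\le\delta_d\big\}.
\]
We claim that
\begin{equation}\label{eq:uniform}
\sup_{\mathcal G}|P_W\chi-P\chi|=o_P(\sqrt d),\qquad\sup_{\mathcal G}\|J\Lambda\|_F=o_P(\sqrt d).
\end{equation}
Since $S^2=(I+\theta_kD^2)^{-1}$, Proposition~\ref{prop:null}(ii) gives $\EE_WP_W\chi-P\chi=o(\sqrt d)$ and $\EE_W\|J\Lambda\|_F=o(\sqrt d)$ along any deterministic sequence of points of $\mathcal G$. These estimates therefore hold uniformly on $\mathcal G$.

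The entries of $W$ have variance $\kappa^2/d$. By (F1), at a fixed point $(z,y)$, each of $P_W\chi$ and $\|J\Lambda\|_F$ differs from its mean by more than $d^{1/4}$ with probability at most $2\exp(-\eta^Cd^{3/2}/C)$. The set $\mathcal G$ contains a $1$-net of itself with at most $(3d)^{2d}$ points. A union bound over this net, together with the Lipschitz bounds in $(z,y)$, proves~\eqref{eq:uniform}.

\medskip
\textit{\underline{Step 2:} For each $k$, the pair $(z^k,y^k)$ follows $(Z_k,Y_k)$. If $u_k>0$, then $\|(I-WD_k(z^k))v^k\|=o_P(\sqrt d)$.}

The first assertion for $k=0$ follows from Lemma~\ref{lem:start}, because $\varphi_0$ is Lipschitz. Assume it for some $k<K$, and let $\chi$ be as in Step 1.

Suppose that $u_k>0$. The function $z\mapsto\sqrt d\,\gamma(D_k(z),\theta_k)$ is deterministic, and it is $C$-Lipschitz by Proposition~\ref{prop:step}(ii) and (F3). The induction hypothesis and Proposition~\ref{prop:schedule}(ii) give $\gamma(D_k(z^k),\theta_k)\to1$ in probability. Likewise $\|(z^k,y^k)\|\le C\sqrt d$ with probability tending to one. Hence we can choose $\delta_d\to0$ so that $(z^k,y^k)\in\mathcal G$ with probability tending to one.

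The vector $\xi_k$ is independent of $(W,z^k,y^k)$, and $\chi(z^{k+1},y^{k+1})$ is $(C/\eta)$-Lipschitz in $\xi_k$. Applying (F1), then~\eqref{eq:uniform}, and then the induction hypothesis to $P\chi$, we obtain
\begin{align*}
\chi(z^{k+1},y^{k+1})&=P_W\chi(z^k,y^k)+o_P(\sqrt d)=P\chi(z^k,y^k)+o_P(\sqrt d)\\
&=\EE\,\chi(Z_{k+1},Y_{k+1})+o_P(\sqrt d).
\end{align*}
The conditional second moment of $Jv^k$ is $h_k\|J\Lambda\|_F^2$, and $\overline W=W$ with probability tending to one. So the second assertion follows from~\eqref{eq:uniform} and Markov's inequality.

If $u_k=0$, then $\theta_k=0$ and $S_k=I$. The algorithm then uses the transition of the reference chain, and the same argument applies without~\eqref{eq:uniform}.

\medskip
\textit{\underline{Step 3:} The output satisfies $\|z^K-W\nabla\psi(z^K)\|\le(4/5+o_P(1))\sqrt d$.}

By the definition of $y^k$,
\[
z^K-W\nabla\psi(z^K)=(z^0-Wy^0)+\sum_{k<K}\big(I-WD_k(z^k)\big)v^k-W\big(\varphi_K(z^K)-y^K\big).
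\]
We may assume $\|W\|\le3\kappa$. The first term has norm at most $(2/5+o_P(1))\sqrt d$ by Lemma~\ref{lem:start}.

In the sum, the terms with $u_k>0$ are $o_P(\sqrt d)$ by Step 2. Each other term has norm at most $4\kappa\sqrt{\hmin}\,\|\xi_k\|$. Since $4\kappa K\sqrt{\hmin}=1/5$, the sum has norm at most $(1/5+o_P(1))\sqrt d$.

Finally, $(z,y)\mapsto\|\varphi_K(z)-y\|$ is $2$-Lipschitz. By Step 2 and Proposition~\ref{prop:schedule}(i), the last term has norm at most $3\kappa(\sqrt{\hmax}+o_P(1))\sqrt d=(1/5+o_P(1))\sqrt d$.

\medskip
\textit{\underline{Step 4:} A grid schedule and numerical evaluations suffice.}

Let $\delta=d^{-(K+3)}$. The grid, taken to include the endpoints of each interval, has at most $(C/\delta)^{K+1}$ points. Rounding $p^*$ upward gives a grid point $p$ whose coordinates are within $\delta$ of those of $p^*$ and which has the same indices with $u_k=0$. By $K$ applications of Proposition~\ref{prop:step}(ii), the functions $\varphi_k$ and $D_k$ for $p$ and $p^*$ differ by at most $C\sqrt d\,\delta$ everywhere.

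In the run for $p$, use Lemma~\ref{lem:eval} with accuracy $\delta$, and project each estimate of $D_k$ onto $\{0\preceq D\preceq I\}$. Compare it with the exact run for $p^*$ that uses the same $\xi',\xi_0,\ldots,\xi_{K-1}$. With probability tending to one, all $T+K$ evaluations are accurate, $\|W\|\le3\kappa$, and these Gaussian vectors have norm at most $2\sqrt d$.

On this event, each initialization update is $3\kappa$-Lipschitz. For large $d$, each later update is $d$-Lipschitz, and every update introduces a new error of at most $d^2\delta$; here we use Propositions~\ref{prop:step}(ii) and~\ref{prop:null}(i). The two outputs thus differ by at most $Cd^{K+2}\delta=o(1)$. The mapping $z\mapsto z-W\nabla\psi(z)$ is $4\kappa$-Lipschitz, so the run for $p$ solves (FP) with probability tending to one. The returned point is at least as good.

The number of runs is polynomial in $d$, and so is the cost of each run by Lemma~\ref{lem:eval}.
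\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:fp} and Proposition~\ref{prop:gap}.

\section{Examples and Limitations}\label{sec:examples}

\paragraph{Feasible sets.} Theorem~\ref{thm:main} applies with $R=1$ to each of the following sets, given the proximal oracle:
\begin{itemize}
\item the balls $\{x:\|x\|_p\le d^{1/p}\}$ for $2\le p\le\infty$, which include the cube of Example~\ref{ex:minty};
\item the $n\times n$ matrices of operator norm at most $\sqrt n$, where $d=n^2$;
\item any flow polytope with $d$ arcs and unit capacities.
\end{itemize}
In the last case, $\nabla f$ may describe increasing link costs, and $G$ adds asymmetric interactions between links.

\paragraph{Random neural networks.} Let $A$ have independent $N(0,\sigma^2/d)$ entries, let $q$ be deterministic, and fix $0<\varepsilon\le\min\{1,\sigma\}$. Apply Theorem~\ref{thm:fp} with $W=A/\varepsilon$ and $\psi(z)=\varepsilon^{-1}\sum_i\log\cosh(\varepsilon z_i+q_i)$. With probability tending to one, $a=\varepsilon z$ satisfies $\|a-A\tanh(a+q)\|\le\varepsilon\sqrt d$. This holds for every fixed $\sigma$, including the values at which the network dynamics is predicted to be chaotic.

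\paragraph{Limitations.} The running time is a polynomial of very high degree, and we do not propose the method for practical use. Its output solves (VIP) exactly after $F$ is shifted by a vector of norm at most $\varepsilon\sqrt d$. We do not show that the output is near an exact solution of the original problem, or that it lies in the region of linear convergence found in~\cite{ZZZ25}. The proof uses both the Gaussian law of $G$ and the gradient structure of the deterministic part of $F$. It leaves open whether $\nabla f$ can be replaced by an arbitrary monotone mapping, and whether exact solutions can be found in polynomial time for all $\sigma$.

\appendix

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}

(i) The function $\EE\psi(z+\sqrt hS\xi)$ is jointly convex in $(z,S)$. The derivative $c'(s)=-\sqrt{1-s^2}$ has difference quotients at least $s_0$ on $[s_0,1]$. So $\Phi(z,\cdot)$ is $s_0$-strongly convex by (F3). Its gradient in the space of symmetric matrices is
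\begin{equation}\label{eq:grad}
\nabla_S\Phi(z,S)=\frac{\sqrt\theta}2\big(H(z,S)+H(z,S)^\top\big)-(I-S^2)^{1/2}.
\end{equation}
By~\eqref{eq:H}, the mapping $S\mapsto(I+\theta D(z,S)^2)^{-1/2}$ is continuous. It sends $\mathcal S$ into itself, so it has a fixed point $S$ by Brouwer's theorem. This $S$ commutes with $D=D(z,S)$, and $I-S^2=\theta D^2S^2$. Hence $\sqrt\theta\,DS=(I-S^2)^{1/2}$, the gradient~\eqref{eq:grad} vanishes, and $S$ is the unique minimizer.

(ii) Primes refer to the second set of data. For fixed $S\in\mathcal S$, (F2) and the bound $\|H\|_F\le\sqrt d$ give
\[
\|H(z,S)-H'(z',S)\|_F\le C\Delta,\qquad\|\nabla_S\Phi(z,S)-\nabla_S\Phi'(z',S)\|_F\le C\Delta .
\]
Both gradients vanish at their minimizers, so strong convexity yields $\|S(z)-S'(z')\|_F\le C\Delta$. By (F2), $H$ is $1$-Lipschitz in $S$. The bound for $D=HS^{-1}$ now follows from $\|H\|\le1$ and $\|S^{-1}\|\le1/s_0$. The bound for $\tilde\varphi$ follows from the Lipschitz continuity of $\nabla\psi$.

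(iii) For $\theta=0$ we have $S(z)=I$, and the claim is immediate. For $\theta>0$, the function $\tilde\psi=\mathcal T_{h,\theta}\psi$ is a partial minimum of a jointly convex function, and hence convex. Fix $z$. The smooth function $(h/\sqrt\theta)\Phi(\cdot,S(z))$ lies above $\tilde\psi$ and touches it at $z$, where it has gradient $\tilde\varphi(z)$ and Hessian $D(z)$. Therefore $\nabla\tilde\psi(z)=\tilde\varphi(z)$. This gradient is Lipschitz by (ii). Wherever it is differentiable, the same comparison gives $0\preceq\nabla^2\tilde\psi(z)\preceq D(z)\preceq I$. So $\tilde\varphi$ is $1$-Lipschitz, and $\|\tilde\varphi\|\le R\sqrt d$ because it is an average of values of $\nabla\psi$. \qed

\section{Proof of Proposition~\ref{prop:schedule}}\label{app:schedule}

We first derive two estimates that hold for every schedule. Abbreviate $D_k=D_k(Z_k)$, and let $B_k=\nabla^2\psi_k(Z_k)$. This matrix is defined almost surely when $Z_k$ has a density, that is, for $k\ge1$, and for $k=0$ if $w>0$. Put $e_k=\EE\tau(D_k^2)$ for $k<K$, and $e_K=1$.

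By definition, $D_k=\EE[B_{k+1}\mid Z_k]$. Proposition~\ref{prop:step}(iii) gives $0\preceq B_k\preceq D_k$ for $k<K$, and so
\[
\tr D_k^2-\tr B_k^2=\tr\big((D_k-B_k)(D_k+B_k)\big)\ge0 .
\]
Together with $\|B_K\|\le1$, this yields the energy inequality
\begin{equation}\label{eq:energy}
e_k+\EE\tau\big((B_{k+1}-D_k)^2\big)=\EE\tau(B_{k+1}^2)\le e_{k+1},\qquad0\le k<K .
\end{equation}

Let $r_k=\varphi_{k+1}(Z_{k+1})-\varphi_k(Z_k)-D_kV_k$. By Proposition~\ref{prop:step}(iii), $\varphi_k(Z_k)$ is a martingale, so the $r_k$ are martingale differences. Their sum is $\varphi_K(Z_K)-Y_K$. The Jacobian of $r_k$ with respect to $\xi_k$ is $\sqrt{h_k}(B_{k+1}-D_k)S_k(Z_k)$. The variance bound in (F1) and~\eqref{eq:energy} give
\[
\EE\|\varphi_K(Z_K)-Y_K\|^2=\sum_k\EE\|r_k\|^2\le\hmax\sum_k\EE\|B_{k+1}-D_k\|_F^2\le\hmax\,d .
\]
This proves (i).

By~\eqref{eq:H}, $\EE[r_k\xi_k^\top\mid Z_k]=0$, so $r_k$ is orthogonal to $D_kV_k$. Using Proposition~\ref{prop:step}(i), we get
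\begin{equation}\label{eq:budget}
R^2d\ge\EE\|\varphi_K(Z_K)\|^2\ge\sum_k\EE\|D_kV_k\|^2=\frac d{\kappa^2}\sum_kh_k\gamma_k .
\end{equation}

Now consider the mapping of $\mathcal P$ into itself given by
\[
w\mapsto\rho\kappa\big(\EE\|\varphi_0(Z_0)\|^2/d\big)^{1/2},\qquad u_k\mapsto\operatorname{Proj}_{[0,2]}(u_k+\gamma_k-1).
\]
It is continuous by Proposition~\ref{prop:step}(ii) and bounded convergence. Let $p^*$ be a fixed point. It satisfies the equation in (iii).

If $u_k=2$, then $\theta_k=\kappa^2$ and thus $\gamma_k<1$, which is impossible at a fixed point. So $\gamma_k=1$ when $u_k>0$, and $\gamma_k\le1$ when $u_k=0$. This proves (ii).

If all $\theta_k$ were positive, then $h_k\gamma_k=\hmax$ for all $k$. This would contradict~\eqref{eq:budget}, since $K\hmax>\kappa^2R^2$. Hence $\theta_j=0$ for some $j$, and then $\kappa^2e_j=\gamma_j\le1$. The sequence $e_k$ is nondecreasing by~\eqref{eq:energy}. For $w>0$ we conclude that $\kappa^2\EE\tau(B_0^2)\le\kappa^2e_0\le1$, which completes (iii). \qed

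\section{Proof of Proposition~\ref{prop:null}}\label{app:null}

(i) The mapping $W\mapsto\overline W$ is the Frobenius projection onto a convex set, so it is $1$-Lipschitz. We have $\|J\|\le4\kappa$, so the spectrum of $Q$ lies in $[(17\kappa^2)^{-1},\eta^{-2}]$. Also $s_0^2\le\tau((I+\theta D^2)^{-1})\le1$. The claims follow from (F3), the inequality $|\tau(A)-\tau(B)|\le\|A-B\|_F/\sqrt d$, and $\|Q^{1/2}\|_F^2=d\,\tau(Q)$.

(ii) Round the eigenvalues of $D$ down to multiples of $d^{-1/4}$. This changes $\Lambda$, $J\Lambda$ and $(I+\theta D^2)^{-1/2}$ by $o(\sqrt d)$ in Frobenius norm, and changes the gain by $o(1)$. So we may assume that $D$ has at most $2d^{1/4}$ distinct eigenvalues. The law of $W$ is invariant under orthogonal conjugation, so we may also assume $D=\operatorname{diag}(\delta_1,\ldots,\delta_d)$. Write $\gamma(t)=\gamma(D,t)$. In Steps 1 and 2 we use $W$ in place of $\overline W$; they agree with probability tending to one.

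\medskip
\textit{\underline{Step 1:} The diagonal of $Q$.} Define the random scalars
\[
a=\eta\kappa^2\tau(Q),\qquad b=\eta\kappa^2\tau(D^2Q),\qquad m=\Big(\eta+\frac1{\eta+b}\Big)^{-1},\qquad\theta'=am .
\]
Note that $\eta/2\le m<1/\eta$.

Fix $i$. Let $v$ be column $i$ of $J$, and let $J_1$ be $J$ without this column. Let $r^\top$ be row $i$ of $J_1$, and let $J_2$ be $J_1$ without this row. Put $Q_1=(J_1J_1^\top+\eta^2I)^{-1}$ and $Q_2=(J_2^\top J_2+\eta^2I)^{-1}$. The Schur complement formula gives
\[
\frac1{Q_{ii}}=\eta^2(1+v^\top Q_1v),\qquad\frac1{(Q_1)_{ii}}=\eta^2(1+r^\top Q_2r).
\]
The vector $v$ is independent of $Q_1$. Its mean is the $i$th unit vector, and its covariance is $\delta_i^2\kappa^2I/d$. The vector $r$ is independent of $Q_2$, and has independent entries of law $N(0,\delta_j^2\kappa^2/d)$, $j\ne i$. Since $\|Q_1\|,\|Q_2\|\le\eta^{-2}$, both quadratic forms have conditional variance at most $C\eta^{-4}/d$.

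The matrix $Q_1$ differs by rank at most one from $(JJ^\top+\eta^2I)^{-1}$, which has the same trace as $Q$. After padding with a zero row and column, $Q_2$ differs from $Q$ by rank at most four. Both differences have norm at most $\eta^{-2}$. Hence, up to errors of size $C\eta^{-C}d^{-1/2}$ in $L^1$,
\[
\frac1{\eta Q_{ii}}=\eta+\eta(Q_1)_{ii}+a\delta_i^2,\qquad\frac1{\eta(Q_1)_{ii}}=\eta+b .
\]
Both sides of both relations are at least $\eta$, so taking reciprocals multiplies the errors by at most $\eta^{-2}$. We obtain $\EE|\eta Q_{ii}-m/(1+\theta'\delta_i^2)|\le C\eta^{-C}d^{-1/2}$. By Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:diag}
\frac1d\sum_i\Big|\frac{\eta Q_{ii}}m-\frac1{1+\theta'\delta_i^2}\Big|\le\eta^3 .
\end{equation}

\textit{\underline{Step 2:} On the event~\eqref{eq:diag}, $\eta/m\to0$ and $\theta'-\theta\to0$.} The definition of $m$ gives $b/m=(1-\eta m)^{-1}-\eta/m$. Averaging~\eqref{eq:diag} with weights $\delta_i^2$ and with weights $1$, we find
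\begin{equation}\label{eq:scalars}
\Big|\gamma(\theta')-\frac1{1-\eta m}+\frac\eta m\Big|\le\kappa^2\eta^3,\qquad
\big|\theta'-m^2\kappa^2\tau\big((I+\theta'D^2)^{-1}\big)\big|\le\kappa^2\eta .
\end{equation}

We first show that $m$ and $\theta'$ are bounded. If $m<4\eta$, this follows from the second relation. If $m\ge4\eta$, the first relation gives $\gamma(\theta')\ge1/2$ for large $d$. Since $\theta'\gamma(\theta')\le\kappa^2$, we get $\theta'\le2\kappa^2$, and the second relation then bounds $m$. Consequently
\[
\gamma(\theta')=1-\eta/m+o(1).
\]

If $m>\sqrt\eta$, then $\eta/m\le\sqrt\eta$. If $m\le\sqrt\eta$, then $\theta'\le2\kappa^2\eta$ by~\eqref{eq:scalars}. As $\gamma$ is nonincreasing and $\kappa^2$-Lipschitz, in this case
\[
\gamma(\theta')\ge\gamma(0)-o(1)\ge\gamma(\theta)-o(1)=1-o(1).
\]
In both cases, therefore, $\eta/m\to0$ and $\gamma(\theta')\to1$. Finally,
\[
\gamma(\theta)-\gamma(\theta')=\kappa^2(\theta'-\theta)\,\tau\big(D^4(I+\theta D^2)^{-1}(I+\theta'D^2)^{-1}\big).
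\]
The last factor is bounded away from zero, because $\tau(D^4)\ge\tau(D^2)^2\ge\gamma(\theta)^2/\kappa^4$. Thus $\theta'-\theta\to0$.

Now~\eqref{eq:diag} gives $\eta\tau(Q)/m=\tau((I+\theta D^2)^{-1})+o(1)$. It follows that, in probability,
\begin{equation}\label{eq:conv}
\frac1d\sum_i\Big|(\Lambda^2)_{ii}-\frac1{1+\theta\delta_i^2}\Big|\to0,\qquad
\frac{\|J\Lambda\|_F^2}d\le\frac{\tau(J^\top JQ)}{\tau(Q)}\le\frac1{\tau(Q)}\to0 .
\end{equation}
With the clipped matrix $\overline W$, the two left sides are always bounded by $2$ and $16\kappa^2$. So they also tend to zero in expectation.

\medskip
\textit{\underline{Step 3:} The coupling.} Let $\Pi_j$ be the spectral projections of $D$, with ranks $d_j$. Let $s_j$ be the corresponding eigenvalues of $(I+\theta D^2)^{-1/2}$. The law of $U=\Lambda\xi$ is invariant under every orthogonal matrix that commutes with $D$. Hence the directions $\omega_j=\Pi_jU/\|\Pi_jU\|$ are uniform in their eigenspaces, and independent of each other.

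Let $N_j^2$ be chi-square variables with $d_j$ degrees of freedom, independent of each other and of $U$. Then $V=\sum_js_jN_j\omega_j$ has law $N(0,(I+\theta D^2)^{-1})$, and
\[
\EE\|U-V\|^2=\sum_j\EE\big(\|\Pi_jU\|-s_jN_j\big)^2\le\sum_j\EE\big|\|\Pi_jU\|^2-s_j^2N_j^2\big| .
\]
Given $W$, the variable $\|\Pi_jU\|^2$ has mean $\tr(\Pi_j\Lambda^2)$ and standard deviation at most $C\eta^{-2}\sqrt{d_j}$. The variable $N_j^2$ has mean $d_j$ and standard deviation $\sqrt{2d_j}$. Since $\sum_j\sqrt{d_j}\le2d^{5/8}$, the last sum is at most
\[
\sum_j\EE\big|\tr(\Pi_j\Lambda^2)-s_j^2d_j\big|+C\eta^{-2}d^{5/8},
\]
which is $o(d)$ by~\eqref{eq:conv}. \qed

\section{Proof of Lemma~\ref{lem:start}}\label{app:start}

If $w=0$, then $\varphi_0(0)=0$ by Proposition~\ref{prop:schedule}(iii), and all iterates vanish. Assume $w>0$, and carry the iteration one step further, to $\zeta_{T+1}$.

Choose orthonormal vectors $o_1,\ldots,o_{T+1}$ successively so that $\varphi_0(\zeta_t)$ lies in the span of $o_1,\ldots,o_{t+1}$. The vector $o_{t+1}$ can be taken to be a function of $\xi',Wo_1,\ldots,Wo_t$. Conditionally on these vectors, $Wo_{t+1}$ has law $N(0,\kappa^2I/d)$. Hence
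\[
\Xi=\big[\,\xi',\ \sqrt d\,Wo_1/\kappa,\ \ldots,\ \sqrt d\,Wo_{T+1}/\kappa\,\big]
\]
is a standard Gaussian $d\times(T+2)$ matrix, and $\|\Xi\|\le(1+o_P(1))\sqrt d$. We have $\zeta_t=\Xi a_t$ for random vectors $a_t$ of norm at most $\kappa R$. They satisfy $\|a_0\|=w$ and
\begin{equation}\label{eq:coeff}
\|a_{t+1}\|=\frac{\rho\kappa}{\sqrt d}\|\varphi_0(\Xi a_t)\|,\qquad
\|a_{t+1}-a_t\|=\frac{\rho\kappa}{\sqrt d}\|\varphi_0(\Xi a_t)-\varphi_0(\Xi a_{t-1})\|,
\end{equation}
the second identity for $t\ge1$.

For a deterministic $1$-Lipschitz function $\chi$ on $\RR^{2d}$, apply (F1) on a $d^{-1/2}$-net of the coefficient vectors. This net has polynomial size, so
\begin{equation}\label{eq:net}
\sup_{\|a\|,\|b\|\le\kappa R}\big|\chi(\Xi a,\Xi b)-\EE\chi(\Xi a,\Xi b)\big|=o_P(\sqrt d).
\end{equation}
The expectation here is $\sqrt d$-Lipschitz in each of $a$ and $b$. By (F1) and Proposition~\ref{prop:schedule}(iii), $\rho\kappa\,\EE\|\varphi_0(Z_0)\|=w\sqrt d+O(1)$. Thus~\eqref{eq:coeff} and~\eqref{eq:net} give, by induction, $\|a_t\|=w+o_P(1)$ for all $t\le T+1$. Applying~\eqref{eq:net} once more shows that $z^0=\Xi a_T$ follows $Z_0$.

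Next let $a,b$ be deterministic with $\|a\|=\|b\|=w$, and put $\varrho=\langle a,b\rangle/w^2$. Let $c_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $\xi\mapsto\varphi_0(w\xi)$. Then $\sum_jjc_j=w^2\EE\|\nabla\varphi_0(Z_0)\|_F^2$. Since $1-\varrho^j\le j(1-\varrho)$ on $[-1,1]$, Proposition~\ref{prop:schedule}(iii) gives
\[
\EE\|\varphi_0(\Xi a)-\varphi_0(\Xi b)\|^2=2\sum_j(1-\varrho^j)c_j\le2(1-\varrho)\frac{w^2d}{\kappa^2}=\frac d{\kappa^2}\|a-b\|^2 .
\]
Rescaling each $a_t$ to norm $w$ moves it by $o_P(1)$. So~\eqref{eq:coeff} and~\eqref{eq:net} yield $\|a_{t+1}-a_t\|\le\rho\|a_t-a_{t-1}\|+o_P(1)$. Therefore
\[
\|\zeta_{T+1}-\zeta_T\|\le(2\kappa R\rho^T+o_P(1))\sqrt d\le(1/5+o_P(1))\sqrt d .
\]
Finally, $z^0-W\varphi_0(z^0)=\zeta_T-\zeta_{T+1}-(1-\rho)W\varphi_0(\zeta_T)$. When $\|W\|\le3\kappa$, the last term has norm at most $3\kappa R(1-\rho)\sqrt d=\sqrt d/5$. \qed

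\section{Proof of Lemma~\ref{lem:eval}}\label{app:eval}

We use backward induction on $k$, starting from the oracle $\varphi_K=\nabla\psi$. Let $\delta_1=(\delta/d)^{C_1}$ for a sufficiently large constant $C_1$.

For a given $S\in\mathcal S$, the matrix $H(z,S)$ and the vector $\EE\varphi_{k+1}(z+\sqrt{h_k}S\xi)$ are means of random quantities with second moment at most $Cd^2$. By Chebyshev's inequality, sample averages of size polynomial in $d/\delta_1$ estimate them to within $\delta_1$, with failure probability at most $\delta_1^3$. It suffices to compute each sampled value of $\varphi_{k+1}$ with accuracy and failure probability equal to a fixed power of $\delta_1/d$. The induction hypothesis does this at polynomial cost. In this way we can evaluate the gradient~\eqref{eq:grad} to within $C\delta_1$.

That gradient has norm at most $C\sqrt d$. The set $\mathcal S$ has diameter at most $\sqrt d$, and projection onto it clips eigenvalues. Run $\lceil\delta_1^{-2}\rceil$ steps of the projected gradient method with step size $\delta_1$ and these inexact gradients. The usual telescoping estimate shows that the average of the iterates is within $Cd\delta_1$ of the minimum value of $\Phi(z,\cdot)$. By strong convexity, it is within $C\sqrt{d\delta_1}$ of $S_k(z)$.

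One more sample average at this point gives $\varphi_k(z)$ and $D_k(z)=H(z,S_k(z))S_k(z)^{-1}$ to within $\delta$. The total failure probability is at most $C\delta_1\le\delta$. The recursion has constant depth $K$, so the total cost is polynomial in $d/\delta$. \qed

\end{document}
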